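\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\begin{document}

\title{A Short Proof of the Conditions for Finite Mode Turing Instability with a Single Diffuser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hori, Miyazako, Kumagai and Hara that characterizes finite mode Turing instability in three-component reaction-diffusion systems with one diffusible molecule and a Hurwitz reaction Jacobian. We translate the characteristic polynomial so that the instability threshold becomes the imaginary axis. All coefficients are then positive, and the theorem is read off from a single polynomial of degree at most two. The same positivity shows that one or two species never suffice and that the dominant modes oscillate. We also settle a boundary case. The published inequalities describe exactly the systems whose root locus reaches the threshold, and one of them must be made strict if the locus is required to cross it.
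\end{abstract}

\section{Introduction}
Engineered cells can coordinate their behavior by exchanging a small signaling molecule while their other products stay inside each cell. A dense population of such cells is modeled by a reaction-diffusion system with a single diffuser \cite{Hsia2012}, and one would like to know which circuits produce Turing patterns \cite{Turing1952}. Instability alone is not enough, because the growth rate may be largest in the limit of zero wavelength. The relevant property is finite mode Turing instability, in which a mode of finite wavelength grows and outpaces that limit.

\smallskip
Miyazako {\it et al.} \cite{MiyazakoCDC} and Hori {\it et al.} \cite{Hori2015} showed that this property needs three species and is always oscillatory. Their main theorem \cite[Theorem~3]{Hori2015} characterizes it for three species by explicit inequalities. Both papers prove the theorem by looking for a root $\gamma+j\omega$ on a threshold line. They separate real and imaginary parts, set aside $\omega=0$, and eliminate $\omega$ three times, once for each type of spectrum of the non-diffusing subsystem. The other two results have separate arguments.

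\smallskip
In this paper, we derive all three theorems from one observation. If the reaction Jacobian is Hurwitz, then the substitution $s\mapsto s+\gamma$ makes every coefficient of the characteristic polynomial positive. Two of the theorems follow immediately. For the main theorem, only one Routh--Hurwitz inequality is left to check, and it has degree at most two in the squared wavenumber. The proof uses no frequency variable, no elimination, no root locus rules and no continuity of roots.

\smallskip
Section~\ref{model-sec} recalls the model and the definition of the instability. Section~\ref{shift-sec} introduces the translation, and Section~\ref{three-sec} proves the main theorem and applies it to cascaded circuits. Section~\ref{conc-sec} contains closing remarks. Theorems and propositions carry the same numbers as their counterparts in \cite{Hori2015}. The two propositions are supplementary and are not used in the proofs of the theorems.

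\smallskip
Our tools are classical. Translating the variable before a Routh--Hurwitz test is the textbook method for relative stability \cite{Ogata}. The untranslated test is standard for three-component reaction-diffusion systems \cite{Anma2012,Hata2014,Villar2023,Munnich2025}, where it decides whether some mode grows. In particular, for $\gamma=0$ our polynomial (\ref{H-eq}) is the single-diffuser case of the one in \cite[Lemma~9]{Villar2023}. What we add is the use of the particular translation by $\gamma$. Besides making the coefficients positive, it annihilates a coefficient of the non-diffusing subsystem whenever that subsystem is not Hurwitz. This disposes of the cases that take most of the work in \cite{MiyazakoCDC,Hori2015}.

\smallskip
We write $|X|$ for the determinant and $\mathrm{spec}(X)$ for the spectrum of a matrix $X$, and we put ${\bm e}_n:=[0,\ldots,0,1]^T$. A polynomial or matrix is Hurwitz if all of its roots or eigenvalues have negative real part. The sign of a real number is $-1$, $0$ or $1$.

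\section{Modeling of Networks with a Single Diffuser}
\label{model-sec}

\subsection{Model description}
Let $n$ species react in $\Omega=[0,L_1]\times[0,L_2]$, and let only the last one diffuse, with coefficient $\mu>0$ and the Neumann boundary condition. The linearization at a homogeneous equilibrium is
\begin{align}
\frac{\partial {\bm x}}{\partial t}=A{\bm x}+\mu\,{\bm e}_n{\bm e}_n^T\nabla^2{\bm x},
\quad
A=\begin{bmatrix}A_{\rm circ}&{\bm a}_{\rm cd}\\ {\bm a}_{\rm dc}&a_{\rm diff}\end{bmatrix}.
\label{linear-eq}
\end{align}
Here $A\in\mathbb{R}^{n\times n}$ is the reaction Jacobian, $A_{\rm circ}$ describes the $n-1$ species of the internal circuit, and $a_{\rm diff}<0$.

\smallskip
The amplitude of the mode $\cos(k\pi\xi_1/L_1)\cos(\ell\pi\xi_2/L_2)$, with integers $k,\ell\ge0$, obeys $\dot{\bm w}=(A-\lambda{\bm e}_n{\bm e}_n^T){\bm w}$ for
\begin{align*}
\lambda=\lambda_{k,\ell}:=\mu\left((k\pi/L_1)^2+(\ell\pi/L_2)^2\right).
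\end{align*}
Since a determinant is linear in its last row, the characteristic polynomial of this equation is
\begin{align}
p_\lambda(s)=d(s)+\lambda q(s),
\end{align}
where $d(s):=|sI_n-A|$ and $q(s):=|sI_{n-1}-A_{\rm circ}|$. For $n=1$ we put $q=1$. The roots of $p_\lambda$ for $\lambda\ge0$ form the root locus.

\medskip\noindent
{\bf Assumption 1.} {\it No eigenvalue of $A_{\rm circ}$ lies on the imaginary axis.}

\medskip\noindent
{\bf Assumption 2.} {\it The Jacobian $A$ is Hurwitz.}

\medskip
Both assumptions are made in \cite{Hori2015}, together with stabilizability and detectability, which follow from Assumption~2. Our theorems need only Assumption~2. The next proposition explains why the polynomials $p_\lambda$ govern the system.

\medskip\noindent
{\bf Proposition 1.} {\it Under Assumption~1, the system (\ref{linear-eq}) is exponentially stable in $L^2(\Omega)^n$ if and only if every $p_{\lambda_{k,\ell}}$ is Hurwitz.}

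\medskip\noindent
A proof is given in the Appendix. The corresponding argument in \cite{Hori2015} is written for the $L^1$ norm, which we do not treat.

\subsection{Finite mode Turing instability}
Define the growth rate $\rho(\lambda)$ and the threshold $\gamma$ by
\begin{align*}
\rho(\lambda)&:=\max\{\mathrm{Re}[s] : p_\lambda(s)=0\},\\
\gamma&:=\max\left(\{0\}\cup\{\mathrm{Re}[\nu] : \nu\in\mathrm{spec}(A_{\rm circ})\}\right).
\end{align*}
The bounded branches of the root locus end at $\mathrm{spec}(A_{\rm circ})$, which motivates the following definition.

\medskip\noindent
{\bf Definition 1.} {\it The system (\ref{linear-eq}) is finite mode Turing unstable if $A$ is Hurwitz and $\rho(\lambda)>\gamma$ for some $\lambda\in(0,\infty)$. It is weakly finite mode Turing unstable if the same holds with $\rho(\lambda)\ge\gamma$.}

\medskip\noindent
{\bf Remark 1.}
The first notion is Definition~1 of \cite{Hori2015}, where $\lambda$ is also a continuous parameter. The proofs in that paper instead use the condition that some $p_\lambda$ with $\lambda>0$ has a root on the line $\mathrm{Re}[s]=\gamma$. That condition is the weak notion, because $\rho$ is continuous and $\rho(0)<\gamma$. The two notions differ, as the example in Section~\ref{three-sec} shows, so we treat both.

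\section{Conditions for Instability by Translation}
\label{shift-sec}
In this section, we move the threshold to the imaginary axis and draw two immediate conclusions.

\medskip\noindent
{\bf Lemma 1.} {\it Under Assumption~2, the coefficients of $d(s+\gamma)$ are positive and those of $q(s+\gamma)$ are non-negative. Hence the coefficients of $p_\lambda(s+\gamma)$ are positive for every $\lambda\ge0$.}

\medskip\noindent
{\bf Proof.}
A monic real polynomial is a product of factors $s-z$ with $z$ real and factors $s^2-2\mathrm{Re}[z]s+|z|^2$, where $z$ denotes a root. Its coefficients are therefore positive if all roots have $\mathrm{Re}[z]<0$, and non-negative if all roots have $\mathrm{Re}[z]\le0$. By Assumption~2 and the choice of $\gamma$, the former applies to $d(s+\gamma)$ and the latter to $q(s+\gamma)$. \hfill$\Box$

\medskip\noindent
{\bf Theorem 1.} {\it Let $n\le2$ and let Assumption~2 hold. Then $\rho(\lambda)<\gamma$ for all $\lambda\ge0$. Thus the system (\ref{linear-eq}) is not finite mode Turing unstable, even weakly.}

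\medskip\noindent
{\bf Proof.}
The polynomial $p_\lambda(s+\gamma)$ has degree at most two and positive coefficients, so it is Hurwitz. \hfill$\Box$

\medskip\noindent
{\bf Theorem 2.} {\it Let $n$ be arbitrary and let Assumption~2 hold. For $\lambda\ge0$, every root of $p_\lambda$ with $\mathrm{Re}[s]\ge\gamma$ is non-real. In particular, if the system (\ref{linear-eq}) is unstable in either sense of Definition~1, the right-most points of its root locus form complex conjugate pairs.}

\medskip\noindent
{\bf Proof.}
The polynomial $p_\lambda(s+\gamma)$ has positive coefficients, so it has no root in $[0,\infty)$. \hfill$\Box$

\section{Application to Three-Component Circuits}
\label{three-sec}

\subsection{Necessary and sufficient condition}
For $n=3$ we need the classical Routh--Hurwitz test for a cubic, in a form that keeps track of the sign. We include its proof; compare \cite[Eq.~(14)]{Hata2014}.

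\medskip\noindent
{\bf Lemma 2.} {\it If $c_0,c_1,c_2>0$, then the largest real part of a root of $s^3+c_2s^2+c_1s+c_0$ has the sign of $c_0-c_1c_2$.}

\medskip\noindent
{\bf Proof.}
The cubic has a real root, which must be negative. So it equals $(s+r)(s^2+us+v)$ with $r>0$ and $v=c_0/r>0$. The two roots of the quadratic are conjugate, or real and of equal sign, so their real parts have the sign of $-u$. Finally,
\begin{align*}
c_0-c_1c_2=rv-(ru+v)(r+u)=-u\,(r^2+c_1). \tag*{$\Box$}
\end{align*}

\smallskip
We now state the main theorem. Write
\begin{align*}
d(s)=s^3+\alpha_2s^2+\alpha_1s+\alpha_0,\qquad q(s)=s^2+\beta_1s+\beta_0.
\end{align*}

\noindent
{\bf Theorem 3.} {\it Let $n=3$ and let Assumption~2 hold. The system (\ref{linear-eq}) is weakly finite mode Turing unstable if and only if (A) or (B) holds:
\begin{align*}
\mathrm{(A)}\quad&\beta_1>0,\quad \beta_0>0,\\
&\alpha_1+\beta_1\alpha_2-\beta_0\le-2\sqrt{\beta_1(\alpha_1\alpha_2-\alpha_0)};\\
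\mathrm{(B)}\quad&\beta_1\le0,\quad \beta_1^2-4\beta_0<0,\\
&-\beta_1^2+\beta_0+\beta_1\alpha_2-\alpha_1>0.
\end{align*}
It is finite mode Turing unstable if and only if (B) holds or (A) holds with its last inequality strict.}

\medskip\noindent
{\bf Proof.}
Let $\hat\alpha_i$ and $\hat\beta_i$ be the coefficients of $s^i$ in $d(s+\gamma)$ and $q(s+\gamma)$. By Lemma~1, we may apply Lemma~2 to $p_\lambda(s+\gamma)$ for every $\lambda\ge0$. Thus $\gamma-\rho(\lambda)$ has the sign of
\begin{align}
H(\lambda)&:=(\hat\alpha_2+\lambda)(\hat\alpha_1+\lambda\hat\beta_1)-(\hat\alpha_0+\lambda\hat\beta_0)\notag\\
&\phantom{:}=\hat\beta_1\lambda^2+\kappa\lambda+\Delta,
\label{H-eq}
\end{align}
where $\kappa:=\hat\alpha_1+\hat\beta_1\hat\alpha_2-\hat\beta_0$ and $\Delta:=\hat\alpha_1\hat\alpha_2-\hat\alpha_0$. We have $\Delta=H(0)>0$ because $\rho(0)<0\le\gamma$.

\smallskip\noindent
{\bf Case 1: $A_{\rm circ}$ is Hurwitz}, that is, $\beta_1,\beta_0>0$.
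Then $\gamma=0$, so the hats can be dropped, and
\begin{align*}
\min_{\lambda>0}H(\lambda)/\lambda=\kappa+2\sqrt{\beta_1\Delta}.
\end{align*}
This gives (A) and its strict version.

\smallskip\noindent
{\bf Case 2: $A_{\rm circ}$ is not Hurwitz.}
Then $q(s+\gamma)$ has a root on the imaginary axis. If its roots are real, then $\hat\beta_0=0$, so $\kappa>0$ and $H>0$ on $(0,\infty)$. There is no instability, and both (A) and (B) fail.

Otherwise $\beta_1^2-4\beta_0<0$, $\gamma=-\beta_1/2\ge0$ and $\hat\beta_1=0$. Now $H(\lambda)=\kappa\lambda+\Delta$, so each notion of instability is equivalent to $\kappa<0$. This is (B), since
\begin{align*}
-\kappa&=\hat\beta_0-\hat\alpha_1=q(\gamma)-d'(\gamma)\\
&=\left(\beta_0-\tfrac14\beta_1^2\right)-\left(\tfrac34\beta_1^2-\beta_1\alpha_2+\alpha_1\right). \tag*{$\Box$}
\end{align*}

\smallskip\noindent
{\bf Remark 2.}
If $\beta_1=0$ in (B), then $A_{\rm circ}$ has imaginary eigenvalues. Under Assumption~1 we may therefore write $\beta_1<0$, and (A) and (B) become exactly the conditions of \cite[Theorem~3]{Hori2015}. The form with $\beta_1\le0$ is that of \cite[Theorem~2]{MiyazakoCDC}. The proof also identifies the modes with growth rate above $\gamma$ on a given domain: they are those with $H(\lambda_{k,\ell})<0$.

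\medskip
Theorem~3 of \cite{Hori2015} pairs the non-strict form of (A) with the strict definition. The following example shows that one of the two has to be adjusted, as we have done.

\medskip\noindent
{\bf Example:} Let
\begin{align*}
A=\begin{bmatrix}0&-3&0\\ 3&-1&-5\\ 0&-1&-1\end{bmatrix}.
\end{align*}
Then $d(s)=s^3+2s^2+5s+9$ and $q(s)=s^2+s+9$ are Hurwitz, so both assumptions hold and $\gamma=0$. Condition (A) holds with equality, both sides being $-2$. However, $H(\lambda)=(\lambda-1)^2$, so no mode grows. The root locus only touches the imaginary axis, at $p_1(s)=(s+3)(s^2+6)$.

\subsection{Cascaded circuits}
The same translation recovers the sign rule of \cite{Hori2015} for circuits with
\begin{align}
A=\begin{bmatrix}a_{11}&a_{12}&0\\ a_{21}&a_{22}&a_{23}\\ 0&a_{32}&a_{\rm diff}\end{bmatrix},\qquad a_{\rm diff}<0.
\label{cascade-eq}
\end{align}
Let $r_1:=a_{12}a_{21}$ and $r_2:=a_{23}a_{32}$ be the two loop gains.

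\medskip\noindent
{\bf Proposition 2.} {\it If the system (\ref{linear-eq}) with the matrix (\ref{cascade-eq}) is unstable in either sense of Definition~1, then $r_1<0$ and $r_2>0$.}

\medskip\noindent
The proof is in the Appendix. In words, the internal loop must be a negative feedback and the loop through the diffuser a positive one.

\section{Conclusion}
\label{conc-sec}
We have derived the conditions for finite mode Turing instability with one diffuser and a Hurwitz Jacobian from the positivity of the coefficients of $p_\lambda(s+\gamma)$. Positivity alone excludes circuits with fewer than three species and excludes real dominant roots. For three species, it leaves only the sign of the polynomial (\ref{H-eq}) to be determined. That sign gives the inequalities of \cite{MiyazakoCDC,Hori2015} and distinguishes a root locus that touches the threshold from one that crosses it.

\appendix

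\subsection{Proof of Proposition 1}
A mode whose polynomial is not Hurwitz carries a solution that does not decay. Conversely, suppose that every $p_{\lambda_{k,\ell}}$ is Hurwitz. As $\lambda\to\infty$, $p_\lambda/\lambda$ converges to $q$ locally uniformly. By Hurwitz's theorem on zeros of limits, $q$ has no root with positive real part. Assumption~1 then shows that $A_{\rm circ}$ is Hurwitz.

We use a Lyapunov function common to many modes, as in \cite{Arcak2011}, but only for large $\lambda$. Choose a positive definite $P$ with $A_{\rm circ}^TP+PA_{\rm circ}=-2I_{n-1}$. Put ${\bm g}:=P{\bm a}_{\rm cd}+{\bm a}_{\rm dc}^T$, and let $V:={\bm u}^TP{\bm u}+y^2$ for ${\bm w}=[{\bm u}^T,y]^T$. Whenever $2\lambda\ge\|{\bm g}\|^2+1$,
\begin{align*}
\dot V=-2\|{\bm u}\|^2+2y\,{\bm g}^T{\bm u}+2(a_{\rm diff}-\lambda)y^2\le-\|{\bm w}\|^2.
\end{align*}
This covers all but finitely many modes, and each remaining mode is Hurwitz. Hence $\|{\bm w}(t)\|\le Ce^{-\epsilon t}\|{\bm w}(0)\|$ with $C,\epsilon>0$ independent of $k$ and $\ell$. Parseval's identity gives the same bound in $L^2(\Omega)^n$. \hfill$\Box$

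\subsection{Proof of Proposition 2}
Expanding the determinant gives
\begin{align*}
p_\lambda(s)&=(s+\lambda-a_{\rm diff})\,q(s)-r_2(s-a_{11}),\\
q(s)&=(s-a_{11})(s-a_{22})-r_1.
\end{align*}
The coefficient of $s$ in $p_0(s+\gamma)$ is therefore $\hat\alpha_1=\hat\beta_0+(\gamma-a_{\rm diff})\hat\beta_1-r_2$. Since $\hat\beta_1\ge0$ and $\Delta>0$ in (\ref{H-eq}), instability forces $\kappa<0$. Hence
\begin{align*}
r_2=(\gamma-a_{\rm diff}+\hat\alpha_2)\hat\beta_1-\kappa>0.
\end{align*}
Suppose that $r_1\ge0$. Then $p_\lambda$ is the characteristic polynomial of the real symmetric tridiagonal matrix with diagonal entries $a_{11},a_{22},a_{\rm diff}-\lambda$ and off-diagonal entries $\sqrt{r_1},\sqrt{r_2}$. So the whole root locus is real, which contradicts Theorem~2. \hfill$\Box$

\end{document}
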